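\documentclass[draftcls,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{algorithm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\Prb}{\mathbb{P}}
\DeclareMathOperator{\Ex}{\mathbb{E}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Bin}{Bin}
\setlist{nosep}

\title{Quantum-State Oblivious Transfer over Erasure Channels without Interactive Hashing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give simpler proofs of Chou's two finite-blocklength theorems on oblivious transfer of quantum states over the qubit erasure channel: the exact maximum message size for honest-but-curious parties, and the capacity-achieving lower bound for malicious parties, with the same constants. The model is unchanged. It has authenticated public communication, no initial shared entanglement, no trusted deletion, and exact correctness and privacy in honest executions. One protocol gives both achievability results. It replaces interactive hashing by a single random challenge, which the receiver splits between two lists. Its soundness reduces to a counting lemma about a non-explicit family of sets. The converse uses only ranks of reduced states. Beyond linear algebra and elementary probability, the proofs rely only on teleportation and Hoeffding's inequality.
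\end{abstract}

\section{Introduction}

In oblivious transfer \cite{rabin,egl}, Bob obtains one of Alice's two messages. The other message stays hidden from him, and his choice stays hidden from her. Noiseless communication, even quantum, cannot realize this task with information-theoretic security \cite{lo}, but an erasure channel can \cite{ck}.

Chou \cite{chou} recently treated the case where the messages are $m$-qubit systems, possibly entangled with a reference, and the resource is $n$ uses of a qubit erasure channel with parameter $0<\epsilon<1$. In that model, recalled in Section~\ref{sec:problem}, honest-but-curious parties can transfer $m$ qubits with abort probability at most $\delta$ if and only if the number of erasures lies in $[m,n-m]$ with probability at least $1-\delta$. Against a malicious party, $n\min\{\epsilon,1-\epsilon\}-O(\sqrt n)$ qubits can be transferred at fixed error. Our contribution is a shorter, self-contained proof of both theorems.

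The main simplification concerns a malicious Bob. In the scheme, he announces two lists of channel positions, and Alice teleports one input through each list. She must be convinced that one list is almost free of erasures, so that the erasures are concentrated in the other, and she must not learn which. In \cite{chou}, the positions that she tests are selected by interactive hashing, whose security theorem is imported from \cite{kww}. We instead fix test sets $\mathcal T_a$, $a\in\mathbb Z_N$. Alice sends a uniform $b\in\mathbb Z_N$, and Bob writes $b=a_1+a_2$ and opens list $i$ at $\mathcal T_{a_i}$. An honest Bob can open every test set in one list and a prepared test set in the other, so he can always answer.

The intuition for soundness is that Bob has a limited supply of unerased positions. Suppose that he moves about $x$ test sets' worth of them into the erased list. He can then open $O(x)$ test sets there. The displaced erasures land in the other list, where the fraction of test sets that he can open decays exponentially in $x$. The fraction of challenges that he can answer is at most the product of these two quantities.

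There are three further simplifications. First, the honest-but-curious scheme is the special case with empty test sets, so one privacy lemma for each party serves both theorems. Second, a random invertible binary matrix takes the place of a random Clifford unitary. Third, the converse bound on the number of erasures follows from multiplying two rank inequalities, with no entropy inequalities and no isometry between purifications.

\emph{Related work.} We keep several ideas of \cite{chou}: teleporting through announced lists, hiding an input by a random encoding, the form of both simulators, the Schmidt-rank bound, and the comparison of both choices on a common transcript. For classical messages, the honest-but-curious capacity is given in \cite{ac}, and tests based on interactive hashing \cite{ccms} appear in \cite{cs,pinto,dn}. In particular, placing a few unerased positions in the erased list comes from \cite{cs,dn}. The four-message interactive hashing of \cite{dhrs} has an extra factor in its error bound, polynomial in the string length. See \cite{ikopsw,oz} for other approaches to malicious security over classical channels. Splitting a challenge is the device of Cramer, Damg{\aa}rd, and Schoenmakers for proofs of partial knowledge \cite{cds}. The two properties of our test sets are those of a disperser or sampler \cite{sipser,zuckerman} and of a list-recoverable code \cite{gi}, and we obtain them by the usual probabilistic method. We are not aware of an earlier use of this combination in place of interactive hashing. Random binary linear maps on Bell pairs are familiar from entanglement distillation \cite{bdsw}. Our converse is a rank analogue of the share-size bound in quantum secret sharing \cite{gottesman,imai}; see \cite{cadney} for rank inequalities in general.

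Sections~\ref{sec:notation} and~\ref{sec:problem} fix the notation and the model, and Section~\ref{sec:results} states the results. Sections~\ref{sec:ach} and~\ref{sec:converse} treat the honest-but-curious setting, Section~\ref{sec:mal} treats the malicious setting, and Section~\ref{sec:concl} concludes.

\section{Notation}\label{sec:notation}

We write $[n]\triangleq\{1,\dots,n\}$, and $\bar c\triangleq3-c$ for $c\in\{1,2\}$. Superscripts on a state indicate a marginal, $\Phi$ is a maximally entangled state, and identity maps are left implicit. A channel is \emph{constant} if it sends all states to the same state $\sigma$. By linearity, a constant channel on $A$ sends $\rho^{AR}$ to $\sigma\otimes\rho^R$. For a binary vector $x$, $\mathsf X^x$ and $\mathsf Z^x$ are the corresponding tensor products of Pauli operators. For a binomial variable $\Bin(n,\epsilon)$ and $r\geq0$, Hoeffding's inequality \cite{hoeffding} states that each of the events $\Bin(n,\epsilon)\geq n\epsilon+r$ and $\Bin(n,\epsilon)\leq n\epsilon-r$ has probability at most $e^{-2r^2/n}$.

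\section{Problem Statement}\label{sec:problem}

We recall the model of \cite{chou}. The erasure channel $\mathcal E_\epsilon$ is given by the isometry
\[
|\psi\rangle\mapsto\sqrt{1-\epsilon}\,|\psi\rangle^B|\mathsf e\rangle^W+\sqrt\epsilon\,|\mathsf e\rangle^B|\psi\rangle^W,
\]
where the flag $|\mathsf e\rangle$ is orthogonal to the qubit space, $B$ goes to Bob, and neither party can access $W$.

\begin{definition}\label{def:protocol}
In an $(n,m)$ protocol, Alice has $m$-qubit inputs $A_1,A_2$, in a pure state $\Psi^{A_1A_2R}$ with an inaccessible reference $R$. Bob has an independent uniform choice $C\in\{1,2\}$. Their other registers start independent of the inputs and of each other. Alice sends qubits $X_1,\dots,X_n$ through independent uses of $\mathcal E_\epsilon$. Finitely many authenticated public classical messages may be exchanged before, between, and after these uses.

Given $C=c$, Bob ends with an output $B_c$ and a private register $E_c$, and announces a flag $F$, equal to $1$ on abort and $0$ otherwise. The register $E_c$ contains a classical record of the set $\mathsf S\subseteq[n]$ of erased positions. Alice ends with a private register $Q_A$. The transcript $M$ consists of all public messages, including $F$. There is no trusted deletion: local operations are isometries, and all purifying systems stay with their owner. In particular, the global state, including $W^n$, is pure given $C$, $M$, and $\mathsf S$.
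\hfill$\diamond$
\end{definition}

\begin{definition}\label{def:hbc}
The size $m$ is \emph{$\delta$-achievable} if the honest executions of some $(n,m)$ protocol satisfy the following for all $\Psi$ and $c$.
\begin{enumerate}[1.]
\item \emph{Abort probability.} $\Prb[F=1\mid C=c]\leq\delta$.
\item \emph{Correctness.} Given $C=c$ and $F=0$, the state of $B_cR$ is $\Psi^{A_cR}$.
\item \emph{Receiver's choice privacy.} The law of $M$ given $C=c$ does not depend on $c$. For each transcript $\mu$, the state of $Q_AR$ given $(C,M,\mathsf S)=(c,\mu,\mathcal S)$ is the same for all $(c,\mathcal S)$ for which this event has positive probability.
\item \emph{Non-chosen state privacy.} Given $C=c$, the state of $B_cE_cMR$ is $\mathsf{Sim}_c(\Psi^{A_cR})$, for a channel $\mathsf{Sim}_c$ from $A_c$ to $B_cE_cM$ that does not depend on $\Psi$.\hfill$\diamond$
\end{enumerate}
\end{definition}

\begin{definition}\label{def:mal}
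The size $m$ is \emph{$(\delta,\nu)$-achievable} if some $(n,m)$ protocol satisfies Conditions 1--4 and the following.
\begin{enumerate}[1.,start=5]
\item \emph{Security against malicious users.} Let one party follow an arbitrary strategy $\mathcal D$, with initial register $Z$ and final register $V$. There is a simulator such that, for every initial state, the real and ideal final states satisfy $\frac12\|\rho_{\rm real}-\rho_{\rm ideal}\|_1\leq\nu$. The ideal experiments are as follows.
\begin{itemize}
\item \emph{Corrupted Bob.} The initial state $\rho^{A_1A_2ZR}$ is arbitrary. The simulator receives $Z$, may request one of $A_1,A_2$, and outputs $VM$. The states are compared on $VMR$.
\item \emph{Corrupted Alice.} The initial state is $\frac12\sum_c|c\rangle\langle c|^C\otimes\rho_c^{ZR}$, with arbitrary $\rho_c$. The simulator is a channel from $Z$ to $A'_1A'_2VM$. Bob's output $B_{\rm out}$ is the $m$-qubit system $A'_C$ if $F=0$, and an abort symbol otherwise. In the real execution, $B_C$ takes the place of $A'_C$. The states are compared on $CB_{\rm out}VMR$.\hfill$\diamond$
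\end{itemize}
\end{enumerate}
\end{definition}

\begin{definition}
The largest $\delta$-achievable and $(\delta,\nu)$-achievable sizes are $M_{\rm QOT}(\epsilon,n,\delta)$ and $M^{\rm mal}_{\rm QOT}(\epsilon,n,\delta,\nu)$. The capacities $C_{\rm QOT}(\epsilon)$ and $C^{\rm mal}_{\rm QOT}(\epsilon)$ are the suprema of the rates $\alpha$ such that, for all $\delta,\nu\in(0,1)$ and all large $n$, the size $\lfloor n\alpha\rfloor$ is achievable in the respective sense.
\hfill$\diamond$
\end{definition}

The size $m=0$ is trivially achievable, so the proofs assume $m\geq1$.

\section{Main Results}\label{sec:results}

The two theorems below are Theorems 1 and 2 of \cite{chou}. Our proofs use no result from that paper.

\subsection{Honest-but-Curious Setting}

\begin{theorem}\label{thm:hbc}
For $n\in\mathbb N$ and $\epsilon,\delta\in(0,1)$,
\[
M_{\rm QOT}(\epsilon,n,\delta)=\max\bigl\{m\in\{0,\dots,\lfloor n/2\rfloor\}:\Prb[m\leq\Bin(n,\epsilon)\leq n-m]\geq1-\delta\bigr\}.
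\]
\end{theorem}
\begin{proof}
Section~\ref{sec:ach} proves achievability, and Section~\ref{sec:converse} proves the converse.
\end{proof}

\subsection{Malicious Setting}

\begin{theorem}\label{thm:mal}
For $n\in\mathbb N$ and $\epsilon,\delta,\nu\in(0,1)$,
\[
M^{\rm mal}_{\rm QOT}(\epsilon,n,\delta,\nu)\geq\max\left\{0,\left\lfloor n\min\{\epsilon,1-\epsilon\}-16\sqrt{n\ln\frac{256}{\min\{\delta,\nu\}}}\right\rfloor\right\}.
\]
\end{theorem}
\begin{proof}
Section~\ref{sec:mal} shows that every size up to this bound is $(\delta,\nu)$-achievable.
\end{proof}

\begin{corollary}
For $\epsilon\in(0,1)$, $C^{\rm mal}_{\rm QOT}(\epsilon)=C_{\rm QOT}(\epsilon)=\min\{\epsilon,1-\epsilon\}$.
\end{corollary}
\begin{proof}
Section~\ref{sec:mal} gives $C^{\rm mal}_{\rm QOT}\geq\min\{\epsilon,1-\epsilon\}$. By definition $C^{\rm mal}_{\rm QOT}\leq C_{\rm QOT}$, and Theorem~\ref{thm:hbc} with Hoeffding's inequality gives $C_{\rm QOT}\leq\min\{\epsilon,1-\epsilon\}$.
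\end{proof}

\section{Achievability Proof of Theorem~\ref{thm:hbc}}\label{sec:ach}

We analyze the scheme for general parameters, so that Section~\ref{sec:mal} can reuse it.

\subsection{Preliminaries}

For $s\geq m$ and $K\in\mathrm{GL}_s(\mathbb F_2)$, let $\Gamma_K$ be the $s$-qubit unitary $|x\rangle\mapsto|Kx\rangle$. Encode $m$ qubits into $s$ qubits by
\[
\mathcal N_K(\rho)\triangleq\Gamma_K\Bigl(\rho\otimes\frac{I}{2^{s-m}}\Bigr)\Gamma_K^\dagger .
\]
Suppose that Alice holds an $m$-qubit system $A$ and one half of each of $s$ Bell pairs. To \emph{teleport $A$ with $K$}, she applies $\Gamma_K^T$ to her halves and performs the Bell measurement on $A$ and the first $m$ of them. The outcomes are labeled by the $m$-qubit Pauli operators $P$.

\begin{lemma}\label{lem:tele}
After Alice's registers are traced out, the outcome $P$ acts from $A$ to the other $s$ halves as $\rho\mapsto4^{-m}\mathcal N_K(P\rho P^\dagger)$.
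\end{lemma}
\begin{proof}
For $K=I$ this is ordinary teleportation \cite{tele}, with $s-m$ pairs left unused. Applying $\Gamma_K^T$ to Alice's halves of the pairs is the same as applying $\Gamma_K$ to the other halves.
\end{proof}

\subsection{Coding Scheme}

The parameters are integers $t,q,k\geq0$ and $N\geq1$, and $q$-element \emph{test sets} $\mathcal T_a\subseteq[t]$ for $a\in\mathbb Z_N$. We require
\begin{equation}\label{eq:admissible}
s\triangleq t-q\geq m,\qquad k\geq t+q,\qquad k+s\leq n .
\end{equation}
Let $\Lambda$ be an ordered set of $k+s$ \emph{slots}, made of the two \emph{lists} $\{1\}\times[t]$ and $\{2\}\times[t]$ and of $k-t-q$ spare slots. Let $Q_i(a)\triangleq\{i\}\times([t]\setminus\mathcal T_a)$ be the $s$ slots of list $i$ outside $\mathcal T_a$. The scheme is Algorithm~\ref{alg}. The injection in Line~2 exists because at least $s$ positions are erased and at least $k$ are not.

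\begin{algorithm}[ht]
\caption{Quantum oblivious transfer over $\mathcal E_\epsilon$ (both settings)}\label{alg}
The protocol ends with $F=1$ if a party aborts or if any message is missing or malformed.
\begin{enumerate}[1:]
\item \emph{Entanglement generation.} Alice prepares Bell pairs $U_\ell X_\ell$, $\ell\in[n]$, and sends each $X_\ell$ through the channel.
\item \emph{List selection.} Bob aborts unless $s\leq|\mathsf S|\leq n-k$. He draws $a\in\mathbb Z_N$ uniformly. He announces an injection $\pi:\Lambda\to[n]$, drawn uniformly among those with $\pi^{-1}(\mathsf S)=Q_{\bar C}(a)$. From now on, slots are identified with positions through $\pi$.
\item \emph{Testing.} Alice announces a uniform $b\in\mathbb Z_N$. Bob sets $a_{\bar C}\triangleq a$ and $a_C\triangleq b-a$ and announces $a_1$, which determines $a_2=b-a_1$. Let $Q_i\triangleq Q_i(a_i)$ and $J\triangleq\Lambda\setminus(Q_1\cup Q_2)$. Bob measures $X_J$ in the computational basis and announces the result. Alice measures $U_J$ in the same basis and aborts if her result differs.
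\item \emph{Teleportation.} For $i\in\{1,2\}$, Alice draws $K_i\in\mathrm{GL}_s(\mathbb F_2)$ uniformly and teleports $A_i$ with $K_i$ through the pairs in $Q_i$. She announces $K_i$ and the outcome $P_i$.
\item \emph{Decoding.} Bob applies $\Gamma_{K_C}^\dagger$ to $X_{Q_C}$ and then $P_C^\dagger$ to the first $m$ qubits, which form $B_C$. He announces $F=0$.
\end{enumerate}
\end{algorithm}

\subsection{Coding Scheme Analysis}\label{sec:analysis}

\subsubsection{Abort probability and correctness}
For an honest Bob, the erased slots are exactly those of $Q_{\bar C}$, so he holds $X_J$ and $X_{Q_C}$. With an honest Alice the test therefore passes, and Lemma~\ref{lem:tele} gives Condition~2. For every input and every choice,
\begin{equation}\label{eq:abort}
\Prb[F=0]=\Prb[s\leq\Bin(n,\epsilon)\leq n-k].
\end{equation}

\subsubsection{Receiver privacy}
In the next lemma we omit Bob's decoding, and we keep track of all transmitted qubits $X^n$, whether they went to Bob or to the environment.

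\begin{lemma}\label{lem:alice}
Let Bob be honest with choice $c$, and fix any strategy of Alice. The branch $(\mathsf S,M)=(\mathcal S,\mu)$ acts from $Z$ to $VX^n$ as $p_c(\mathcal S,\mu)\mathcal A_\mu$, where $\mathcal A_\mu$ is a completely positive map that depends on neither $c$ nor $\mathcal S$, $p_c(\mathcal S,\mu)$ is a nonnegative number, and $\sum_{\mathcal S}p_c(\mathcal S,\mu)$ does not depend on $c$.
\end{lemma}
\begin{proof}
Let $\mathcal A_\mu$ consist of Alice's operations for the messages in $\mu$ and, if Bob reports a measurement result, the projection of $X_J$ onto it. All of this is determined by $\mu$. The rest of the execution is classical. It contributes the probability $p_c(\mathcal S,\mu)$ that $\mathsf S=\mathcal S$ and that Bob, when given the challenge in $\mu$, produces the abort decision, the injection, and the value $a_1$ in $\mu$, to the extent that $\mu$ contains them.

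The abort decision does not depend on $(c,a)$. Given $(c,a)$ and no abort, the law of $\pi$ is invariant under permutations of $[n]$, because the law of $\mathsf S$ is. Hence $\pi$ is uniform over all injections and independent of $a$. For each fixed $b$, the value $a_1$, which is $a$ or $b-a$ according to $c$, is then uniform given $\pi$. So the joint law of these messages does not depend on $c$.
\end{proof}

Take Alice to be honest. The probability of $\mu$ is $\sum_{\mathcal S}p_c(\mathcal S,\mu)\Tr\mathcal A_\mu(\Psi)$, which does not depend on $c$. Decoding does not affect $Q_AR$, so its state given $(c,\mu,\mathcal S)$ is the normalization of $\Tr_{X^n}\mathcal A_\mu(\Psi)$. This proves Condition~3.

\subsubsection{Non-chosen state privacy}
Let Alice be honest, and fix any strategy $\mathcal D$ of Bob. When Line~4 is reached, let $j\in\{1,2\}$ maximize $|Q_j\cap\mathsf S|$, with $j=1$ in case of a tie. Let $\mathsf{Leak}$ be the event that Line~4 is reached and that $\mathcal N_{K_j}$, followed by the trace over the qubits in $Q_j\cap\mathsf S$, is not a constant channel.

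Define a simulator that runs Alice, the channel, and $\mathcal D$ internally. On reaching Line~4, it requests $A_{\bar j}$ and uses $|0^m\rangle$ in place of $A_j$.

\begin{lemma}\label{lem:bob}
For every initial state $\rho^{A_1A_2ZR}$, this simulator has error at most $\Prb[\mathsf{Leak}]$.
\end{lemma}
\begin{proof}
Fix a branch $(\mathsf S,M)=(\mathcal S,\mu)$. If it does not reach Line~4, the inputs are not used, and its real and ideal versions agree. Otherwise, the branch determines $j$ and whether $\mathsf{Leak}$ occurs. With the messages fixed, the two parties apply completely positive maps to disjoint registers, so we may apply all of Alice's maps first. By Lemma~\ref{lem:tele}, the subnormalized real state of $VR$ is
\[
\mathcal B_{\mathcal S,\mu}\Bigl(\Tr_{X_{(Q_1\cup Q_2)\cap\mathcal S}}\bigl[(\mathcal N_{K_1}\otimes\mathcal N_{K_2})(P\rho P^\dagger)\bigr]\Bigr),\qquad P\triangleq P_1\otimes P_2 .
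\]
Here $\mathcal B_{\mathcal S,\mu}$ is completely positive and does not depend on $\rho$. Up to a scalar, it appends the other unerased qubits, in the state left by Alice's test, and applies Bob's maps.

Outside $\mathsf{Leak}$, this expression is unchanged when $\rho$ is replaced by $\rho^{A_{\bar j}ZR}\otimes|0^m\rangle\langle0^m|^{A_j}$, and that replacement gives the ideal branch. The real and ideal states are thus sums of positive operators whose common terms have total trace at least $1-\Prb[\mathsf{Leak}]$.
\end{proof}

Take Bob to be honest with choice $c$, and let $V=B_cE_c$. Then $j=\bar c$ and all of $Q_j$ is erased, so $\mathsf{Leak}$ is impossible. The simulator is exact and uses only $A_c$, which proves Condition~4.

\subsubsection{Choice of parameters}
Conditions 2--4 thus hold whenever \eqref{eq:admissible} does. For $m\leq n/2$, take $t=k=m$, $q=0$, and $N=1$. By \eqref{eq:abort}, the protocol succeeds with probability $\Prb[m\leq\Bin(n,\epsilon)\leq n-m]$, as required for Theorem~\ref{thm:hbc}.

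\section{Converse Proof of Theorem~\ref{thm:hbc}}\label{sec:converse}

Run any protocol satisfying Conditions 1--4 on the input $\Phi^{A_1R_1}\otimes\Phi^{A_2R_2}$. Given $C=c$ and $F=0$, the state of $B_cR_c$ is $\Phi$. A pure state is not a mixture of other states, and it is in tensor product with every other system. Hence:
\begin{equation}\label{eq:factor}
\text{every branch $(c,\mu,\mathcal S)$ of positive probability with $F=0$ has $\Phi^{B_cR_c}$ as a tensor factor.}
\end{equation}
Fix such a branch with $c=1$. Its normalized state $\psi$ is pure on the four systems
\[
R_2,\qquad G\triangleq Q_AR_1,\qquad H\triangleq B_1E_1,\qquad W\triangleq W^n .
\]
Let $d_Y$ be the rank of $\psi^Y$. Complementary systems have equal ranks. Also $d_{YY'}\leq d_Yd_{Y'}$, because the support of $\psi^{YY'}$ lies in the tensor product of the supports of its marginals.

\subsection{Unerased-channel-use bound}

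Follow the Schmidt rank between Bob and all other systems along the branch. It starts at $1$. With the messages fixed, each local step and each erased transmission acts as a product operator across this cut, and cannot increase the rank. An unerased transmission moves one qubit across the cut, which at most doubles the rank. Since $\psi^H$ has the factor $I_{B_1}/2^m$ by \eqref{eq:factor},
\begin{equation}\label{eq:unerased}
2^m\leq d_H\leq2^{n-|\mathcal S|}.
\end{equation}

\subsection{Erased-channel-use bound}

We claim that
\begin{equation}\label{eq:decoupled}
\psi^{R_2G}=\frac{I}{2^m}\otimes\psi^G,\qquad\psi^{R_2H}=\frac{I}{2^m}\otimes\psi^H .
\end{equation}
By Condition~3, the transcript $\mu$ also occurs in a branch with $c=2$, and that branch has the same marginal on $R_2G$. Applying \eqref{eq:factor} to it gives the first identity. By Condition~4, $R_2$ is maximally mixed and in tensor product with $HM$ when $c=1$. This survives conditioning on the classical parts $M$ and $\mathsf S$ of $HM$, which gives the second identity.

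From \eqref{eq:decoupled} we obtain
\[
2^md_G=d_{R_2G}=d_{HW}\leq d_Hd_W,\qquad 2^md_H=d_{R_2H}=d_{GW}\leq d_Gd_W .
\]
The environment holds $|\mathcal S|$ qubits and otherwise fixed flags, so $d_W\leq2^{|\mathcal S|}$. The rank $d_H$ is finite by \eqref{eq:unerased}, and hence so is $d_G$. Multiplying the two inequalities and canceling $d_Gd_H$ yields
\begin{equation}\label{eq:erased}
2^m\leq d_W\leq2^{|\mathcal S|}.
\end{equation}

\subsection{Combining the two bounds}

By \eqref{eq:unerased} and \eqref{eq:erased}, success with $C=1$ forces $m\leq|\mathsf S|\leq n-m$. Condition~1 then gives $\Prb[m\leq\Bin(n,\epsilon)\leq n-m]\geq1-\delta$. As $\delta<1$, this also implies $m\leq n/2$.

\section{Proof of Theorem~\ref{thm:mal}}\label{sec:mal}

We use Algorithm~\ref{alg} again. The main task is to choose the parameters so that $\mathsf{Leak}$ is unlikely.

\subsection{Preliminaries}

\subsubsection{Test sets}
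Given test sets and a threshold $h$, define for $D\subseteq[t]$
\[
\mathcal I(D)\triangleq\{a\in\mathbb Z_N:|\mathcal T_a\cap D|\leq h\}.
\]
If $D$ is the erased part of a list, these are the test sets that Bob can open by guessing at most $h$ bits.

\begin{lemma}\label{lem:sets}
Let $h,q,t$ be positive integers such that $q$ divides $t$, $h\geq8$, $q\geq44h$, and $q^2\geq5ht$. Let $N\triangleq2^hq^3$. There are $q$-element sets $\mathcal T_a\subseteq[t]$, $a\in\mathbb Z_N$, such that $|\mathcal I(D_1)|\,|\mathcal I(D_2)|\leq2^{-h}N$ for all $D_1,D_2\subseteq[t]$ satisfying
\begin{equation}\label{eq:split}
\min\{|D_1|,|D_2|\}\geq2q,\qquad|D_1|+|D_2|\geq t-3q .
\end{equation}
\end{lemma}

\begin{proof}
Split $[t]$ into $q$ rows of equal size. Let each $\mathcal T_a$ contain one uniform element of each row, all choices being independent. For $D\subseteq[t]$, put $v\triangleq t-|D|$, $\theta\triangleq v/t$, and $p_D\triangleq\Prb[a\in\mathcal I(D)]$. If $v=0$, then $\mathcal I(D)$ is empty. Otherwise, with $z\triangleq\theta/2$,
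\begin{equation}\label{eq:p}
p_D\overset{(a)}{\leq}z^{-h}\Ex z^{|\mathcal T_a\cap D|}\overset{(b)}{\leq}z^{-h}\bigl(\theta+(1-\theta)z\bigr)^q\overset{(c)}{\leq}2^h\theta^{q/2-h},
\end{equation}
where $(a)$ is Markov's inequality, $(b)$ is the AM--GM inequality over the $q$ independent rows, and $(c)$ uses $\theta(3-\theta)/2\leq\sqrt\theta$. We show that, with positive probability,
\begin{align}
|\mathcal I(D)|&\leq2Np_D+2t&&\text{for all }D,\label{eq:few}\\
|\mathcal I(D)|&\leq80v/q&&\text{for all $D$ with }\theta\leq3/4.\label{eq:fewer}
\end{align}

For \eqref{eq:few}, note that $\Ex2^{|\mathcal I(D)|}=(1+p_D)^N\leq2^{2Np_D}$. By Markov's inequality and a union bound over $D$, \eqref{eq:few} fails with probability at most $2^t2^{-2t}\leq1/2$.

For \eqref{eq:fewer}, note that $2^hN=4^hq^3\leq(4/3)^{q/3}$. Indeed, $q\geq352$, so $\frac{\ln4}{44}+\frac{3\ln q}{q}<0.09<\frac13\ln\frac43$. For $0<\theta\leq3/4$, \eqref{eq:p} therefore gives $Np_D\leq\theta^{q/6-h}\leq\theta^{q/8}$. A union bound over the sets of $\lceil80v/q\rceil$ indices gives
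\[
\Prb\bigl[|\mathcal I(D)|\geq80v/q\bigr]\leq(Np_D)^{\lceil80v/q\rceil}\leq\theta^{10v}.
\]
There are $\binom tv\leq(e/\theta)^v$ sets $D$ with a given $v$, and $e\theta^9\leq1/4$. So \eqref{eq:fewer} fails with probability at most $\sum_{v\geq1}4^{-v}=1/3$.

Fix test sets satisfying \eqref{eq:few} and \eqref{eq:fewer}. Assume \eqref{eq:split} with $|D_1|\leq|D_2|$, and let $x\triangleq|D_1|/q\in[2,t/q]$. Since $t\leq2|D_2|+3q\leq4|D_2|$, we may apply \eqref{eq:fewer} to $D_2$:
\[
|\mathcal I(D_2)|\leq80(x+3)\leq200x .
\]
Since $q/2-h\geq2q/5$ and $q^2\geq5ht$, \eqref{eq:p} gives $p_{D_1}\leq2^he^{-2hx}$. By \eqref{eq:few} and $4^h\leq e^{hx}$,
\[
|\mathcal I(D_1)|\leq2q^3e^{-hx}+2t .
\]
Finally, $2\leq x\leq t/q$, $h\geq8$, and $t\leq q^2/40$ give
\[
|\mathcal I(D_1)|\,|\mathcal I(D_2)|\leq400xe^{-8x}q^3+400t^2/q\leq q^3/2+q^3/4\leq2^{-h}N.\qedhere
\]
\end{proof}

\subsubsection{Random binary matrices}

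\begin{lemma}\label{lem:hide}
Fix a set $\mathcal U$ of $u$ output qubits of $\mathcal N_K$, and let $K$ be uniform in $\mathrm{GL}_s(\mathbb F_2)$. The channel $\Tr_{\mathcal U}\circ\,\mathcal N_K$ is constant except with probability at most $2^{m+1-u}$.
\end{lemma}
\begin{proof}
View $\mathbb F_2^m$ as the first $m$ coordinates of $\mathbb F_2^s$. For nonzero $x\in\mathbb F_2^m$, each of $Kx$ and $K^{-T}x$ is a uniform nonzero vector, so it vanishes on $\mathcal U$ with probability at most $2^{-u}$. Suppose that none of these fewer than $2^{m+1}$ events occurs. Since $\Gamma_K\mathsf X^x\mathsf Z^z\Gamma_K^\dagger=\mathsf X^{Kx}\mathsf Z^{K^{-T}z}$, every nonidentity Pauli operator on the input is mapped to one with a traceless factor in $\mathcal U$. The channel thus annihilates all nonidentity Pauli operators, so it is constant.
\end{proof}

\subsection{Coding Scheme}

Let $\lambda\triangleq\ln(256/\min\{\delta,\nu\})$, and let $m$ be an integer with $1\leq m\leq n\min\{\epsilon,1-\epsilon\}-16\sqrt{n\lambda}$. Set
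\[
r\triangleq\lceil\sqrt{n\lambda}\,\rceil,\quad q\triangleq2r,\quad t\triangleq q(\lceil m/q\rceil+5),\quad k\triangleq\lfloor n(1-\epsilon)\rfloor-r,\quad h\triangleq\lfloor\lambda/\ln2\rfloor\geq8 .
\]
From $16\sqrt{n\lambda}<n/2$ we get $\sqrt{n\lambda}>32\lambda>15$. Hence $q>64\lambda\geq44h$, and
\[
t+q+r\leq m+15r\leq m+16\sqrt{n\lambda}\leq n\min\{\epsilon,1-\epsilon\}.
\]
It follows that $k\geq t+q$ and $m\leq s\leq n\epsilon-r$, so \eqref{eq:admissible} holds. It also follows that $t\leq n/2$, so $q^2\geq4n\lambda\geq8t\lambda\geq5ht$. We run Algorithm~\ref{alg} with $N$ and the test sets given by Lemma~\ref{lem:sets}.

\subsection{Coding Scheme Analysis}

\subsubsection{Honest executions}
Conditions 2--4 were proved in Section~\ref{sec:analysis}. Since $s\leq n\epsilon-r$ and $n-k\geq n\epsilon+r$, \eqref{eq:abort} and Hoeffding's inequality bound the abort probability by $2e^{-2\lambda}\leq\delta$.

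\subsubsection{Simulation against a dishonest Bob}
By Lemma~\ref{lem:bob}, it suffices to bound $\Prb[\mathsf{Leak}]$. Once $\pi$ is announced, let $D_i\triangleq\{y\in[t]:\pi(i,y)\in\mathsf S\}$. Each of the following events has probability at most $2^{-h}$.
\begin{enumerate}[(a)]
\item \emph{$|\mathsf S|<n\epsilon-r$.} Hoeffding's inequality gives the bound $e^{-2\lambda}\leq2^{-h}$.
\item \emph{The test passes and $|J\cap\mathsf S|>h$.} The partners of $U_{\mathsf S}$ are in the environment. Alice's results on $J\cap\mathsf S$ are therefore uniform, given $\mathsf S$ and all messages up to and including Bob's report.
\item \emph{$D_1,D_2$ satisfy \eqref{eq:split} and $b\in\mathcal I(D_1)+\mathcal I(D_2)$.} This sumset is fixed before $b$ is drawn, and it has at most $2^{-h}N$ elements by Lemma~\ref{lem:sets}.
\end{enumerate}

Suppose that Line~4 is reached and that none of these events occurs. Write $u_i\triangleq|Q_i\cap\mathsf S|\leq|D_i|$. As (a) fails, at most $k+q$ positions are unerased, so at least $t-2q$ of the $k+s$ slots are erased. As (b) fails, at most $h$ of them lie in $J$. Hence $a_i\in\mathcal I(D_i)$ for both $i$, and
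\[
u_1+u_2\geq t-2q-h\geq t-3q .
\]
As (c) fails although $b=a_1+a_2$, one of $D_1,D_2$ has fewer than $2q$ elements. Thus $\min\{u_1,u_2\}<2q$, and
\[
u_j>t-4q-h\geq m+q-h\geq m+h .
\]
The matrix $K_j$ is drawn afterwards and independently. By Lemma~\ref{lem:hide}, $\mathsf{Leak}$ then has conditional probability at most $2^{-h}$. Altogether, for every strategy and every initial state,
\[
\Prb[\mathsf{Leak}]\leq4\cdot2^{-h}\leq8e^{-\lambda}\leq\nu .
\]

\subsubsection{Simulation against a dishonest Alice}
The simulator runs Alice's strategy against an honest Bob with choice $1$. It samples the erasures itself and keeps all of $X^n$. If $F=0$, it decodes both $X_{Q_1}$ and $X_{Q_2}$ as in Line~5, obtaining $A'_1$ and $A'_2$. If $F=1$, it prepares them in a fixed state.

Sum Lemma~\ref{lem:alice} over $\mathcal S$. On the input $\rho_c^{ZR}$, the state of $VMX^nR$ before decoding is then the same in the simulation as in the real execution with choice $c$. On success, both experiments obtain $B_{\rm out}$ by decoding $X_{Q_c}$, and decoding $X_{Q_{\bar c}}$ affects only discarded qubits. On abort, both output the abort symbol. The simulation is therefore exact. This proves Condition~5 and Theorem~\ref{thm:mal}.

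\section{Concluding Remarks}\label{sec:concl}

Both theorems of \cite{chou} follow from one protocol, one counting lemma, and a comparison of ranks. The protocol uses four public messages and the final flag, and its test rests on a single challenge of $O(\log n+\lambda)$ bits. The test sets are obtained by the probabilistic method. This suffices for the theorems, which place no limit on computation. We have not given an explicit family with the same parameters, and we have not tried to improve the constant $16$.

\begin{thebibliography}{99}
\bibitem{rabin} M. O. Rabin, ``How to exchange secrets by oblivious transfer,'' Tech. Memo TR-81, Aiken Computation Laboratory, Harvard University, 1981.
\bibitem{egl} S. Even, O. Goldreich, and A. Lempel, ``A randomized protocol for signing contracts,'' \emph{Commun. ACM}, vol. 28, 1985.
\bibitem{lo} H.-K. Lo, ``Insecurity of quantum secure computations,'' \emph{Phys. Rev. A}, vol. 56, 1997.
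\bibitem{ck} C. Cr\'epeau and J. Kilian, ``Achieving oblivious transfer using weakened security assumptions,'' in \emph{Proc. FOCS}, 1988.
\bibitem{chou} R. A. Chou, ``Quantum-state oblivious transfer over quantum erasure channels,'' arXiv:2610.04667, 2026.
\bibitem{kww} R. K\"onig, S. Wehner, and J. Wullschleger, ``Unconditional security from noisy quantum storage,'' \emph{IEEE Trans. Inf. Theory}, vol. 58, 2012.
\bibitem{ac} R. Ahlswede and I. Csisz\'ar, ``On oblivious transfer capacity,'' in \emph{Information Theory, Combinatorics, and Search Theory}, LNCS 7777, 2013.
\bibitem{ccms} C. Cachin, C. Cr\'epeau, J. Marcil, and G. Savvides, ``Information-theoretic interactive hashing and oblivious transfer to a storage-bounded receiver,'' \emph{IEEE Trans. Inf. Theory}, vol. 61, 2015.
\bibitem{cs} C. Cr\'epeau and G. Savvides, ``Optimal reductions between oblivious transfers using interactive hashing,'' in \emph{Proc. EUROCRYPT}, 2006.
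\bibitem{pinto} A. C. B. Pinto, R. Dowsley, K. Morozov, and A. C. A. Nascimento, ``Achieving oblivious transfer capacity of generalized erasure channels in the malicious model,'' \emph{IEEE Trans. Inf. Theory}, vol. 57, 2011.
\bibitem{dn} R. Dowsley and A. C. A. Nascimento, ``On the oblivious transfer capacity of generalized erasure channels against malicious adversaries,'' arXiv:1410.2862, 2014.
\bibitem{dhrs} Y. Z. Ding, D. Harnik, A. Rosen, and R. Shaltiel, ``Constant-round oblivious transfer in the bounded storage model,'' \emph{J. Cryptology}, vol. 20, 2007.
\bibitem{ikopsw} Y. Ishai, E. Kushilevitz, R. Ostrovsky, M. Prabhakaran, A. Sahai, and J. Wullschleger, ``Constant-rate oblivious transfer from noisy channels,'' in \emph{Proc. CRYPTO}, 2011.
\bibitem{oz} F. Oggier and G. Z\'emor, ``Coding constructions for efficient oblivious transfer from noisy channels,'' arXiv:2008.13551, 2020.
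\bibitem{cds} R. Cramer, I. Damg{\aa}rd, and B. Schoenmakers, ``Proofs of partial knowledge and simplified design of witness hiding protocols,'' in \emph{Proc. CRYPTO}, 1994.
\bibitem{sipser} M. Sipser, ``Expanders, randomness, or time versus space,'' \emph{J. Comput. Syst. Sci.}, vol. 36, 1988.
\bibitem{zuckerman} D. Zuckerman, ``Randomness-optimal oblivious sampling,'' \emph{Random Struct. Algorithms}, vol. 11, 1997.
\bibitem{gi} V. Guruswami and P. Indyk, ``Expander-based constructions of efficiently decodable codes,'' in \emph{Proc. FOCS}, 2001.
\bibitem{bdsw} C. H. Bennett, D. P. DiVincenzo, J. A. Smolin, and W. K. Wootters, ``Mixed-state entanglement and quantum error correction,'' \emph{Phys. Rev. A}, vol. 54, 1996.
\bibitem{gottesman} D. Gottesman, ``Theory of quantum secret sharing,'' \emph{Phys. Rev. A}, vol. 61, 2000.
\bibitem{imai} H. Imai, J. M\"uller-Quade, A. C. A. Nascimento, P. Tuyls, and A. Winter, ``An information theoretical model for quantum secret sharing,'' \emph{Quantum Inf. Comput.}, vol. 5, 2005.
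\bibitem{cadney} J. Cadney, M. Huber, N. Linden, and A. Winter, ``Inequalities for the ranks of quantum states,'' arXiv:1308.0539, 2013.
\bibitem{hoeffding} W. Hoeffding, ``Probability inequalities for sums of bounded random variables,'' \emph{J. Amer. Statist. Assoc.}, vol. 58, 1963.
\bibitem{tele} C. H. Bennett, G. Brassard, C. Cr\'epeau, R. Jozsa, A. Peres, and W. K. Wootters, ``Teleporting an unknown quantum state via dual classical and Einstein--Podolsky--Rosen channels,'' \emph{Phys. Rev. Lett.}, vol. 70, 1993.
\end{thebibliography}

\end{document}
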